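# A SHORT PROOF OF THE WALTER–BLUM THEOREM ON THE DOUBLE EXPONENTIAL SIEVE

Claude

*Autonomous unpublished manuscript*

Walter and Blum showed that the likelihood of a double exponential location mixture with rate $\lambda$ has a unique maximizing mixing distribution, which is concentrated on the sample. They also showed that its weights are positive and solve an explicit system when $\lambda m\ge1$, where $m$ is the smallest spacing. A short, self-contained proof is given. It uses a rounding argument, one identity, and the inequality of arithmetic and geometric means. The spacing condition is then relaxed to $\lambda m>\log 2$, and this constant cannot be lowered.

*Key words and phrases.* Convolution sieve, Laplace mixture, nonparametric maximum likelihood.

## 1. Introduction.

The likelihood of a sample $x_1,\dots,x_n$ is unbounded over the class of all densities, but it is bounded over the mixtures of translates of a fixed bounded kernel. For the double exponential kernel one is led to maximize

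$$L_\lambda(F)=\prod_{i=1}^n\int\frac\lambda2\,e^{-\lambda|x_i-\theta|}\,dF(\theta)\tag{1.1}$$

over probability measures $F$ on the line. Theorem 3.1 of Walter and Blum (1984) makes two assertions about this problem. The maximizer is unique and is carried by the sample. If the spacings are at least $1/\lambda$, its weights are positive and satisfy the likelihood equations.

Their proof of the first assertion starts from the self-consistency theorem of Laird (1978), argues that a maximizer is discrete, and locates the atoms by a second derivative test. Existence and the support property for a class of convex kernels are also in Groeneboom and Wellner (1992), as reported by Scricciolo (2019). The shortest argument we have seen is that of Xiong, Ju and Rao (2026, Section 3), for mixing distributions on a compact interval. They take existence from general mixture theory, use first order conditions to place the support among the maxima of a gradient function, and observe that this function is strictly convex between observations. For the second assertion the only proof we know is the original one. It differentiates the likelihood in the weights, inverts a matrix by row operations, applies the inverse twice, and estimates the resulting rational functions.

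The proof below neither differentiates the likelihood nor uses any general theorem on mixtures. In Section 2 the convexity between observations is applied to an arbitrary $F$, rather than to a maximizer. This gives existence and the support together. In Section 3 each weight is read off from a corner of the mixture density. The resulting identity gives uniqueness, the likelihood equations and positivity, with no need to expand the closed form.

## 2. Reduction to the sample points.

Walter and Blum maximize over the non-negative elements of the Sobolev space $H^{-1}$ that have total mass one. These are exactly the probability measures: a non-negative distribution is a measure, and a probability measure lies in $H^{-1}$ because its Fourier transform is bounded.

The substitution $x_i\mapsto\lambda x_i$, $\theta\mapsto\lambda\theta$ changes (1.1) only by a constant factor, so *we take $\lambda=1$ in all proofs*. Put

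$$h_F(x)=\int e^{-|x-\theta|}\,dF(\theta)>0,\qquad L(F)=\prod_{i=1}^n h_F(x_i).$$

Let $Y=\{y_1<\dots<y_r\}$ be the set of distinct sample values.

**LEMMA 2.1.** *If a probability measure $F$ is not concentrated on $Y$, then $L(G)>L(F)$ for some probability measure $G$ on $Y$.*

PROOF. Draw $\theta$ from $F$ and round it to a point $\theta^*\in Y$ as follows. A point of $Y$ stays fixed. A point outside $[y_1,y_r]$ goes to the nearer endpoint. A point $sy_j+(1-s)y_{j+1}$ with $0<s<1$ goes to $y_j$ with probability $s$, and otherwise to $y_{j+1}$. For every $i$ and every $\theta\notin Y$,

$$E\big[e^{-|x_i-\theta^*|}\mid\theta\big]>e^{-|x_i-\theta|}.\tag{2.1}$$

Outside $[y_1,y_r]$ this holds because $\theta^*$ is closer to $x_i$ than $\theta$ is. Inside, it holds because on $[y_j,y_{j+1}]$ the function $u\mapsto e^{-|x_i-u|}$ is a positive multiple of $e^u$ or of $e^{-u}$, and so is strictly convex. Let $G$ be the law of $\theta^*$. Integration gives $h_G(x_i)>h_F(x_i)$ for every $i$. ∎

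The probability measures on $Y$ form a compact simplex, on which $L$ is continuous. Hence *$L$ attains its maximum over all probability measures, and every maximizer is concentrated on $Y$*. For $F=\sum_k q_k\delta_{y_k}$ we have

$$h_F(y_j)=(Aq)_j,\qquad A=\big[e^{-|y_j-y_k|}\big]_{j,k=1}^r.\tag{2.2}$$

## 3. The maximizing weights.

Let $m=\min_{i\ne j}|x_i-x_j|$. We suppose $n\ge2$, since for $n=1$ the only maximizer is plainly $\delta_{x_1}$.

**THEOREM 3.1** (Walter and Blum). (i) *For every $\lambda>0$ and every sample, $L_\lambda$ has exactly one maximizer among probability measures, and it has the form*

$$\hat F=\sum_{i=1}^n p_i\,\delta_{x_i}.\tag{3.1}$$

(ii) *If $\lambda m\ge1$, then every $p_i$ is positive and*

$$\frac1n\sum_{i=1}^n\frac{e^{-\lambda|x_i-x_j|}}{\sum_{k=1}^n e^{-\lambda|x_i-x_k|}\,p_k}=1,\qquad j=1,\dots,n.\tag{3.2}$$

REMARK 3.1. Ties are allowed in (i), where uniqueness refers to the measure $\hat F$. The hypothesis of (ii) excludes them.

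The proof rests on a formula that recovers $q$ from $Aq$. For $1\le j<r$ put $d_j=y_{j+1}-y_j$ and $t_j=\tanh(d_j/2)$. Put $t_0=t_r=1$ and

$$w_j=\tfrac12(t_{j-1}+t_j),\qquad j=1,\dots,r.$$

Write $k\sim j$ if $k=j\pm1$ and $1\le k\le r$.

**LEMMA 3.2.** *If $q\in\mathbb R^r$ and $v=Aq$, then*

$$q_j=w_jv_j+\sum_{k\sim j}\frac{v_j-v_k}{2\sinh|y_j-y_k|},\qquad j=1,\dots,r.\tag{3.3}$$

*In particular, $A$ is invertible and $Aw=\mathbf 1$, the vector of ones.*

PROOF. Let $g(x)=\sum_k q_ke^{-|x-y_k|}$, so that $g(y_j)=v_j$. Only the $j$th term can have a corner at $y_j$, and therefore

$$2q_j=g'(y_j-)-g'(y_j+).$$

For $j<r$, the function $g$ is a linear combination of $e^x$ and $e^{-x}$ on $[y_j,y_{j+1}]$. Thus $v_{j+1}=v_j\cosh d_j+g'(y_j+)\sinh d_j$. Since $(\cosh d-1)/\sinh d=\tanh(d/2)$, this reads

$$-g'(y_j+)=t_jv_j+\frac{v_j-v_{j+1}}{\sinh d_j}.$$

For $j=r$ the same holds without the fraction, because $g$ is a multiple of $e^{-x}$ beyond $y_r$. By reflection,

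$$g'(y_j-)=t_{j-1}v_j+\frac{v_j-v_{j-1}}{\sinh d_{j-1}},$$

without the fraction if $j=1$. Adding gives (3.3).

By (3.3), $Aq=0$ implies $q=0$, so $A$ is invertible. Taking $v=\mathbf 1$ then gives $q=w$. ∎

PROOF OF THEOREM 3.1. (i) After Section 2, only uniqueness remains. If $F$ and $G$ are maximizers, then

$$L\Big(\frac{F+G}2\Big)=\prod_i\frac{h_F(x_i)+h_G(x_i)}2\ \ge\ \prod_i\sqrt{h_F(x_i)h_G(x_i)}=\max L .$$

Equality must hold in each factor, so $h_F=h_G$ on $Y$. Since $A$ is invertible, (2.2) gives $F=G$.

(ii) Here $r=n$, and we label the sample so that $x_j=y_j$. *Define* $p\in\mathbb R^n$ by

$$(Ap)_j=\frac1{nw_j},\qquad j=1,\dots,n.\tag{3.4}$$

For this $p$, the system (3.2) is just $Aw=\mathbf 1$. We must show that $p$ is positive, has sum one, and maximizes the likelihood.

By (3.3),

$$np_j=1+\sum_{k\sim j}\frac{1/w_j-1/w_k}{2\sinh|x_j-x_k|}.\tag{3.5}$$

The sum has at most two terms, and every $1/w_k$ lies between $1$ and $\coth(m/2)=1+2/(e^m-1)$. Hence, for $m\ge1$,

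$$|np_j-1|\le\frac2{(e^m-1)\sinh m}<1,\tag{3.6}$$

because $(e-1)\sinh1>1.71\times1.17>2$. So $p_j>0$.

Since $A$ is symmetric and $Aw=\mathbf 1$, every $q\in\mathbb R^n$ satisfies

$$\sum_j w_j(Aq)_j=\sum_j q_j .$$

Taking $q=p$ gives $\sum_jp_j=1$. For any probability vector $q$, the $n$ positive numbers $w_j(Aq)_j$ have sum one. Their product is therefore greatest when each equals $1/n$, which is the case for $q=p$. This product is $L(\sum_jq_j\delta_{x_j})$ times the positive constant $\prod_jw_j$. Thus $\sum_jp_j\delta_{x_j}$ maximizes $L$ among probability measures on $Y$, and by (i) it is $\hat F$. ∎

The theorem is now proved in full. A closer look at (3.5) gives the best constant in the spacing condition, which we have not found in the literature.

**COROLLARY 3.3.** *The conclusion of Theorem 3.1(ii) holds whenever $\lambda m>\log2$. It fails for three equally spaced points with $0<\lambda m\le\log2$.*

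PROOF. For distinct sample points, the condition $m\ge1$ was used only to show that (3.5) is positive. Fix $j$ and let $(a',a,b,b')=(t_{j-2},t_{j-1},t_j,t_{j+1})$, where $t_{-1}=t_{n+1}=1$. Since $1/\sinh d_k=(1-t_k^2)/(2t_k)$, formula (3.5) becomes

$$\begin{aligned}
2np_j&=2+\frac{1-a^2}{a}\Big(\frac1{a+b}-\frac1{a+a'}\Big)+\frac{1-b^2}{b}\Big(\frac1{a+b}-\frac1{b+b'}\Big)\\
&=1+\frac1{ab}-\Big(\frac1a-1\Big)\frac{1+a}{a+a'}-\Big(\frac1b-1\Big)\frac{1+b}{b+b'} .
\end{aligned}\tag{3.7}$$

A missing neighbor corresponds to $a=1$ or $b=1$, and contributes zero to the first line.

If $m>\log2$, then $a',a,b,b'\in(1/3,1]$. So $(1+a)/(a+a')<2$ and $(1+b)/(b+b')<2$, and

$$2np_j\ \ge\ 1+\Big(\frac1a-2\Big)\Big(\frac1b-2\Big)>0,$$

since both factors lie in $[-1,1)$.

In the other direction, (3.2) says that $A$ maps the vector with entries $1/(n(Ap)_i)$ to $\mathbf 1$. That vector must be $w$, so any solution of (3.2) is given by (3.4), and hence by (3.7). For three equally spaced points and $j=1$ we have $a=1$ and $b=b'=t$, where $t=\tanh(m/2)$. Then

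$$6p_1=\frac{(3t-1)(1+t)}{2t^2},$$

which is not positive when $m\le\log2$. ∎

REMARK 3.2. The closed form of Walter and Blum is contained in (3.5). That formula reads $np_j=1+e_j-e_{j-1}$, where $e_0=e_n=0$ and $e_j=(1/w_j-1/w_{j+1})/(2\sinh d_j)$ for $1\le j<n$. Put $C_j=e^{-d_j}$ and $C_0=C_n=0$. Then $1/w_j=(1+C_{j-1})(1+C_j)/(1-C_{j-1}C_j)$, and substitution gives their expression

$$e_j=\frac{1+C_j}{1-C_j}\left[\frac1{1-C_{j-1}C_j}-\frac1{1-C_jC_{j+1}}\right].$$

For general $\lambda$, replace $d_j$ by $\lambda d_j$ and $m$ by $\lambda m$. In particular, (3.6) shows that $p_j\to1/n$ as $\lambda\to\infty$ for every fixed sample without ties.

REMARK 3.3. The separate ingredients are familiar. The rounding in Lemma 2.1 is, within the range of the data, the mean-preserving spread known as linear binning. The convexity it exploits is that used in the work cited in Section 1. The corner relation in Lemma 3.2 expresses the equation $(1-D^2)e^{-|x|}=2\delta$, which Walter and Blum use for other purposes. Formula (3.3) is the known tridiagonal inverse of $A$, their (3.16), written as a diagonal term plus differences. It is this arrangement that makes both $Aw=\mathbf 1$ and (3.6) immediate. The vector $w$, in hyperbolic tangent form, is the weighting of a finite subset of the line computed by Leinster and Willerton (2013, Theorem 4). Its use to certify the maximum is an elementary instance of the duality for mixture likelihoods in Lindsay (1983).
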